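# A SHARP SEPARATION CONDITION FOR UNIFORM APPROXIMATIONS OF DISCRETE-TIME FILTERS WITH ADDITIVE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider filtering problems in which the signal map is Lipschitz up to a bounded error and the observation map is a bounded perturbation of a bi-Lipschitz bijection. For such problems, Heine and Crisan obtained time-uniform particle approximations from two-sided tail bounds on the noise and sufficiently accurate observations. We allow arbitrary noise densities, required to be tight and uniformly integrable if they vary in time, and impose one qualitative separation condition. Under it, a periodically restarted bootstrap filter converges uniformly in time, in mean over the observations. No moments, positivity or accuracy are needed. For bounded densities with enough moments, the rate is $N^{-1/2}$. When the noise laws and the observation map are constant in time, the condition is also necessary for all signals in our class to admit uniform approximations based on finite windows. For linear observations, it is necessary for all simulation-based algorithms of bounded cost per step.

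Keywords: Discrete-time filter; particle filter; uniform convergence; filter stability; lower bound

2020 Mathematics Subject Classification: Primary 93E11; Secondary 60G35, 65C35

## 1. Introduction

Let the signal $X=(X_i)_{i\ge0}$ and the observations $Y=(Y_i)_{i>0}$ take values in $\mathbb R^d$ and satisfy
$$Z_i:=f_i(X_{i-1})+D_i,\qquad X_i:=Z_i+W_i,\qquad Y_i:=h_i(X_i)+V_i. \tag{1.1}$$
Here $f_i$ and $h_i$ are measurable and $X_0$ has law $P_0$. Given the past, $D_i$ has law $L_i(X_{i-1},\cdot)$ for a transition probability $L_i$. The noise variables $W_i$ and $V_i$ are independent of each other and of the past together with $D_i$. The usual additive model is the case $D_i=0$.

The *filter* $\pi_n$ is the conditional law of $X_n$ given $Y_{1:n}:=(Y_1,\dots,Y_n)$. Following Heine and Crisan [10], we measure the error of a random approximation $\tilde\pi$ by
$$\mathcal E_n(\tilde\pi):=\mathrm E\Big[\sup_{\|\varphi\|_\infty\le1}\mathrm E\big[|\pi_n\varphi-\tilde\pi_n\varphi|\ \big|\ Y_{1:n}\big]\Big].$$
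A sequence of approximations *converges uniformly* if $\sup_n\mathcal E_n$ tends to zero along it.

Uniform convergence of particle filters is classical for mixing signals [5]. LeGland and Oudjane [12] and Oudjane and Rubenthaler [14] reached nonmixing signals by truncating the likelihood. Heine and Crisan [10, Theorems 3.1 and 4.1] developed this method for (1.1) with $D_i=0$. They assume (A1) and (A2) below, a tail bound on $X_0$, and
$$m_1e^{-a_1\|x\|^{b_1}}\le\rho_{W_i}(x)\le M_1e^{-A_1\|x\|^{B_1}},\qquad m_2e^{-a_2\|x\|^{b_2}}\le\rho_{V_i}(x)\le M_2e^{-A_2\|x\|^{B_2}} \tag{1.2}$$
for the noise densities. They also require $b_1=B_1\le B_2$, with $A_2$ large in the case of equality. Lei and Bickel [13] treat heavy-tailed signals with informative observations.

For filter stability, the restriction on the signal-to-noise ratio was removed in [6] by means of local Doeblin conditions. Other results on noncompact spaces concern time averages for ergodic signals [17], asymptotic variances [7], [18], and Feynman–Kac models with a ground state [19]. Del Moral and Gerber [4] allow unstable signals. They use a local minorisation and a compatibility condition on the data, which observations generated by the model in general satisfy only on finite horizons.

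We ask what is actually required of the noise. Our standing assumptions are the following, of which the first two are those of [10].

**(A1)** There are $\alpha,\delta>0$ with $\|f_i(x)-f_i(x')\|\le\alpha\|x-x'\|+\delta$ for all $i,x,x'$.

**(A2)** We have $h_i=\tilde h_i+\bar h_i$, where $\tilde h_i$ is a $\beta_0$-Lipschitz bijection with a $\beta$-Lipschitz inverse and $\|\bar h_i\|\le\gamma$.

**(T)** The variables $W_i,V_i$ have densities $\rho_{W_i},\rho_{V_i}$. There is a nonincreasing function $\tau$ with $\tau(r)\to0$ as $r\to\infty$ which, for all $i$, $x$ and $r\ge1$, bounds each of
$$\mathrm P(\|X_0\|>r),\quad L_i(x,\{\|z\|>r\}),\quad \mathrm P(\|W_i\|>r),\quad \mathrm P(\|V_i\|>r),\quad \int(\rho_{W_i}-r)^+,\quad\int(\rho_{V_i}-r)^+ .$$

If $D_i=0$ and the noise laws do not depend on $i$, then (T) says only that the densities exist.

Let $\|\nu\|_{\rm TV}:=\sup_{\|\varphi\|_\infty\le1}|\nu\varphi|$, so that mutually singular laws are at distance 2. For $Z\sim\mu$ independent of the noise, let $\mathcal A_i\mu$ be the law of $Z+W_i$ and let $\mathcal B_i\mu$ be the law of $h_i(Z+W_i)+V_i$. Call a sequence of pairs of laws $(\mu_k^+,\mu_k^-)$ *localised* if there are points $z_k$ such that the translates $\mu_k^\pm(z_k+\cdot)$ form a tight family. The separation condition is as follows.

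**(S)** There is no localised sequence for which, along some times $i_k$,
$$\|\mathcal A_{i_k}\mu_k^+-\mathcal A_{i_k}\mu_k^-\|_{\rm TV}\to2\quad\text{and}\quad\|\mathcal B_{i_k}\mu_k^+-\mathcal B_{i_k}\mu_k^-\|_{\rm TV}\to0 .$$

In words, two hypotheses that the signal noise does not make overlap must be visible, however faintly, in the observation. The condition does not involve $f_i$ or $L_i$. Under (A1), (A2) and (T), we prove three results.

1. If (S) holds, a restarted bootstrap filter converges uniformly (Theorem 4.1).
2. If, in addition, the densities are uniformly bounded and $\tau(r)=O(r^{-p})$ for some $p>14d+2$, its error is $O(N^{-1/2})$ with $2N$ particles (Theorem 4.2).
3. Suppose that $h_i$ and the noise laws do not depend on $i$ and that (S) fails. Then some signal of the form (1.1) defeats all approximations based on finite windows of observations. If $h_i$ is linear, every sequence of simulation-based algorithms, each of bounded cost per step, is defeated by some such signal (Theorem 5.1). These signals have $D_i\neq0$.

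The lower bound on $\rho_{W_i}$ in (1.2) implies (S) by itself, so the second result covers all the models of [10] with no relation between the constants. Condition (S) also holds when the signal has no local mixing at all. For example, it holds for *every* fixed signal noise density if $h_i$ is bi-Lipschitz and the observation noise has a fixed Gaussian, Cauchy or uniform law (Proposition 6.2).

Several ideas come from earlier work. Deducing uniform convergence from stability by using a finite window goes back to Del Moral [2]. Condition (S) is a relative of van Handel's detectability [16]. Van Handel [15] also proved stability, without a rate, for invertible observation maps and noise with a nowhere vanishing Fourier transform. Conditional expectations of the initial density, and their variances, are established tools in stability theory [1], [11]. The idea of contracting the *square root* of a divergence is due to Golowich, Moitra and Rohatgi [8], who used it for finite models with a quantitatively invertible observation channel.

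Section 2 defines the restarted filter, and Section 3 proves its uniform convergence in total variation. Section 4 treats the particle approximation and Section 5 the converse. In Section 6 we verify (S) in examples.

## 2. Exact and restarted filter

Assume (A1), (A2) and (T). The letters $C,c$ denote positive constants that may change from line to line. They may depend on $d$, $\alpha$, $\delta$, $\tau$, the maps in (A2) and the noise laws. They do not depend on time indices or on the parameters of the approximations.

The signal kernel $K_i$ has the density
$$\kappa_i(z,x):=\int\rho_{W_i}(x-f_i(z)-v)\,L_i(z,dv).$$
Put $g_i(x):=\rho_{V_i}(y_i-h_i(x))$. For a finite signed measure $\nu$, define
$$\Gamma_{s,s}\nu:=g_s\nu,\qquad\Gamma_{s,n}\nu:=g_n\big((\Gamma_{s,n-1}\nu)K_n\big)\quad(n>s),$$
where $g\nu$ is the measure with density $g$ with respect to $\nu$. Then
$$\int\|\Gamma_{s,n}\nu\|_{\rm TV}\,dy_{s:n}\le\|\nu\|_{\rm TV}. \tag{2.1}$$
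We ignore Lebesgue null sets of observations.

Let $Q=Q_{s,\lambda}$ be the law of the model started at time $s$ from $X_s\sim\lambda$. Under $Q$, the density of $Y_{s:n}$ and the filter are
$$\Lambda_n:=(\Gamma_{s,n}\lambda)(1),\qquad \pi_n^\lambda:=\Gamma_{s,n}\lambda/\Lambda_n .$$
We set $\Lambda_{s-1}:=1$, and $\pi_n^\lambda:=\delta_0$ if $\Lambda_n=0$. Conditioning on an empty string of observations means no conditioning.

Define the rough predictions $c_1:=f_1(0)$ and $c_i:=f_i(\tilde h_{i-1}^{-1}(Y_{i-1}))$ for $i>1$. The restart laws are
$$\lambda_1:=P_0K_1,\qquad\lambda_s(dx)\propto(1+\|x-c_s\|^2)^{-7d/2}\,dx\quad(s>1).$$
Under $Q_{s,\lambda_s}$, the point $c_s$ is regarded as fixed. For an integer $\ell\ge1$, let
$$s(n):=1+\ell\max\big(0,\lfloor(n-1)/\ell\rfloor-1\big).$$
Thus $n-s(n)<2\ell$, and $n-s(n)\ge\ell$ whenever $s(n)>1$. The *restarted filter* $\pi_n^{[\ell]}$ is the filter $\pi_n^{\lambda_s}$ started at $s=s(n)$ and evaluated at the actual observations. It uses only the last $2\ell+1$ of them.

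For $r\ge1$ and a constant $C_0$, put $\bar\tau(r):=\tau(r)+r^{-6d}$ and
$$S_k(r):=\{(y_k,x):\|y_k-\tilde h_k(c_k)\|\le C_0r,\ \|x-c_{k+1}\|\le C_0r\}.$$
For fixed earlier observations, this set has volume $Cr^{2d}$.

**Lemma 2.1.** *There is $C_0\ge1$ such that the following hold for $k\ge s$ and $r\ge1$.*

(i) *For every $\lambda$, $\ Q(\|Z_{k+1}-c_{k+1}\|+\|W_{k+1}\|>C_0r\mid Y_{s:k-1})\le3\tau(r)$.*

(ii) *For $\lambda=\lambda_s$, $\ Q((Y_k,X_{k+1})\notin S_k(r)\mid Y_{s:k-2})\le C\bar\tau(r)$.*

*Proof.* By (A1) and (A2),
$$\|Z_{k+1}-c_{k+1}\|\le\alpha\beta(\gamma+\|V_k\|)+\delta+\|D_{k+1}\|,\qquad\|Y_k-\tilde h_k(c_k)\|\le\beta_0\|X_k-c_k\|+\gamma+\|V_k\|.$$
For large $C_0$, the event in (i) forces one of $V_k,D_{k+1},W_{k+1}$ to have norm greater than $r$. For $k>s$, the event in (ii) forces this for one of $V_{k-1},D_k,W_k,V_k,D_{k+1},W_{k+1}$. Each possibility has conditional probability at most $\tau(r)$.

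For $k=s=1$, replace the first three variables by $X_0,D_1,W_1$. For $k=s>1$, replace them by $X_s-c_s$, whose tail is $O(r^{-6d})$. ∎

**Lemma 2.2.** *Let $\Delta\ge1$. The conditional law of $X_s$ given $Y_{1:s-1}$ can be written as $u\lambda_s+\nu$, where*
$$0\le u\le u_*:=C\Delta^{7d+1},\qquad\lambda_s(u)\le1,\qquad\nu\ge0,\qquad\mathrm E[\nu(1)]\le4\tau(\Delta).$$

*Proof.* For $s=1$, take $u=1$ and $\nu=0$. For $s>1$, the conditional density $q$ is a mixture of translates of $\rho_{W_s}$, so $\int(q-\Delta)^+\le\tau(\Delta)$ by convexity. Let $u\lambda_s$ have density $\min(q,\Delta)$ on the ball of radius $C_0\Delta$ about $c_s$, and zero elsewhere. On this ball, the density of $\lambda_s$ is at least $c\Delta^{-7d}$. The expected mass of $q$ outside the ball is at most $3\tau(\Delta)$, by Lemma 2.1(i) for the original model. ∎

## 3. Uniformly convergent approximation by restarting

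Condition (S) concerns total variation. The next lemma converts it into a contraction of standard deviations, by applying it both to a function and to its square.

**Lemma 3.1.** *Assume (S), and let $\mathcal T$ be a tight family of laws. There is $\vartheta\in(0,1)$ with the following property. Let the law of $Z$ be a translate of a member of $\mathcal T$, and put $X=Z+W_i$ and $Y=h_i(X)+V_i$, with $Z,W_i,V_i$ independent. If $\phi$ is a function of $Z$ with $\mathrm E\phi=0$ and $\mathrm E\phi^2\le1$, and $\psi:=\mathrm E[\phi\mid X]$, then*
$$\mathrm E\sqrt{\operatorname{Var}(\psi\mid Y)}\le\vartheta .$$

*Proof.* Put $v:=\operatorname{Var}(\psi\mid Y)$. Since $\mathrm E[\psi\mid Y]=\mathrm E[\phi\mid Y]$,
$$1\ge\mathrm E\phi^2=\mathrm E(\phi-\psi)^2+\mathrm Ev+\mathrm E\big[\mathrm E[\phi\mid Y]^2\big]. \tag{3.1}$$
If the lemma fails, there is a sequence of examples with $\mathrm E\sqrt v\to1$. We suppress its index. Let $\mu$ be the law of $Z$, and let $z$ be such that the law of $Z-z$ belongs to $\mathcal T$.

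By (3.1) and Jensen's inequality, $\mathrm E\phi^2\to1$, and both $\phi-\psi$ and $\mathrm E[\phi\mid Y]$ tend to zero in $L^2$. Moreover, $\mathrm E(\sqrt v-1)^2\le2-2\mathrm E\sqrt v\to0$, so $\|v-1\|_1\to0$. Since $\mathrm E[\psi^2\mid Y]=v+\mathrm E[\phi\mid Y]^2$, we obtain
$$\|\phi^2-\psi^2\|_1\to0,\qquad\|\mathrm E[\phi^2\mid Y]-1\|_1\to0. \tag{3.2}$$

We first show that the measures $\phi^2\mu$, translated by $-z$, are tight. Choose $r_0$ with $\tau(r_0)\le1/4$. By (A2),
$$\|Z-z\|\le\|W_i\|+\beta\big(\|Y-\tilde h_i(z)\|+\gamma+\|V_i\|\big).$$
Let $H_r:=\{\|Y-\tilde h_i(z)\|>(r-r_0)/\beta-\gamma-r_0\}$. The event $\{\|W_i\|,\|V_i\|\le r_0\}$ is independent of $Z$ and has probability at least $1/2$. Hence
$$\mathrm E[\phi^2;\|Z-z\|>r]\le2\mathrm E[\phi^2;H_r]\le2\mathrm P(H_r)+2\|\mathrm E[\phi^2\mid Y]-1\|_1 .$$
The variables $Y-\tilde h_i(z)$ are tight. Taking the upper limit along the sequence and then letting $r\to\infty$ proves the claim.

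Now let $\chi$ be either $\phi$ or $\phi^2-\mathrm E\phi^2$. In both cases, the limits above give
$$\mathrm E\chi=0,\qquad|\chi|\le1+\phi^2,\qquad\|\chi-\mathrm E[\chi\mid X]\|_1\to0,\qquad\|\mathrm E[\chi\mid Y]\|_1\to0.$$
Suppose that $\|\chi\|_1$ stays away from zero along a subsequence. The probability measures $\mu^\pm:=2\chi^\pm\mu/\|\chi\|_1$ then form a localised sequence, and
$$\|\mathcal A_i\mu^+-\mathcal A_i\mu^-\|_{\rm TV}=\frac{2\|\mathrm E[\chi\mid X]\|_1}{\|\chi\|_1}\to2,\qquad\|\mathcal B_i\mu^+-\mathcal B_i\mu^-\|_{\rm TV}=\frac{2\|\mathrm E[\chi\mid Y]\|_1}{\|\chi\|_1}\to0.$$
This contradicts (S). Thus $\|\phi\|_1\to0$ and $\|\phi^2-1\|_1\to0$, which is impossible because $|x|+|x^2-1|\ge1$ for all real $x$. ∎

**Proposition 3.1.** *Assume (S). Let $\lambda$ be any law, $u\in L^2(\lambda)$, $Q=Q_{s,\lambda}$ and $M_k:=\mathrm E_Q[u(X_s)\mid Y_{s:k}]$. For $s\le t\le n$,*
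$$\int\big\|\Gamma_{s,n}(u\lambda)-\Gamma_{s,n}(u\lambda)(1)\,\pi_n^\lambda\big\|_{\rm TV}\,dy_{s:n}\le Ce^{-c(n-s)}\lambda(u^2)^{1/2}, \tag{3.3}$$
$$\mathrm E_Q|M_n-M_t|\le Ce^{-c(t-s)}\lambda(u^2)^{1/2}. \tag{3.4}$$
*The constants do not depend on $\lambda$ or $u$.*

*Proof.* Put
$$m_k:=\mathrm E_Q[u(X_s)\mid Y_{s:k},X_k],\qquad \varsigma_k:=\operatorname{Var}_Q(m_k\mid Y_{s:k})^{1/2}.$$
By the Markov property, $m_k$ is unchanged if $X_{k+1}$ and $Y_{k+1}$ are added to the conditioning.

Work conditionally on $Y_{s:k}$, and let $\phi:=\mathrm E[m_k-M_k\mid Z_{k+1}]$. Then $\phi$ is centred, $\mathrm E\phi^2\le\varsigma_k^2$, and $m_{k+1}-M_k=\mathrm E[\phi\mid X_{k+1}]$. So $\varsigma_{k+1}$ is a conditional standard deviation of the kind considered in Lemma 3.1. In particular, the identity in (3.1) gives
$$\mathrm E_Q[\varsigma_{k+1}^2\mid Y_{s:k}]\le\varsigma_k^2. \tag{3.5}$$

Choose $r_j\ge1$ with $3\tau(r_j)\le4^{-j}/2$, and define the tight family
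$$\mathcal T:=\{\mu:\mu(\|z\|>C_0r_j)\le2^{-j}\text{ for all }j\ge1\}.$$
Let $I_k$ be the indicator that the conditional law of $Z_{k+1}-c_{k+1}$ given $Y_{s:k}$ belongs to $\mathcal T$. Lemma 2.1(i) and Markov's inequality yield
$$Q(I_k=0\mid Y_{s:k-1})\le\sum_{j\ge1}2^j\cdot3\tau(r_j)\le\tfrac12 .$$
By Lemma 3.1 and (3.5), $\mathrm E_Q[\varsigma_{k+1}\mid Y_{s:k}]\le\vartheta^{I_k}\varsigma_k$. For $k>s$, the Cauchy–Schwarz inequality and (3.5) therefore give
$$\mathrm E_Q[\varsigma_{k+1}\mid Y_{s:k-1}]\le\Big(\frac{1+\vartheta^2}2\Big)^{1/2}\varsigma_{k-1}.$$
Since $\mathrm E_Q\varsigma_{s+1}\le\mathrm E_Q\varsigma_s\le\lambda(u^2)^{1/2}$, it follows that $\mathrm E_Q\varsigma_k\le Ce^{-c(k-s)}\lambda(u^2)^{1/2}$.

The left-hand side of (3.3) equals $\mathrm E_Q|m_n-M_n|$, which is at most $\mathrm E_Q\varsigma_n$. Finally, $M_{k+1}-M_k=\mathrm E_Q[m_k-M_k\mid Y_{s:k+1}]$ has $L^1$ norm at most $\mathrm E_Q\varsigma_k$. Summing over $k\ge t$ gives (3.4). ∎

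**Theorem 3.1.** *Assume (A1), (A2), (T) and (S). For all $\ell\ge1$ and $\Delta\ge1$,*
$$\sup_{n>0}\mathrm E\|\pi_n-\pi_n^{[\ell]}\|_{\rm TV}\le8\tau(\Delta)+C\Delta^{7d+1}e^{-c\ell}.$$
*In particular, the left-hand side tends to zero as $\ell\to\infty$.*

*Proof.* Let $s=s(n)$. If $s=1$, the two filters coincide. Otherwise, condition on $Y_{1:s-1}$ and let $\mu=u\lambda_s+\nu$ be the law in Lemma 2.2. The observations $Y_{s:n}$ have density $(\Gamma_{s,n}\mu)(1)$, and $\pi_n$ is the normalisation of $\Gamma_{s,n}\mu$. The conditional expected error is therefore
$$\int\big\|\Gamma_{s,n}\mu-(\Gamma_{s,n}\mu)(1)\,\pi_n^{\lambda_s}\big\|_{\rm TV}\,dy_{s:n}.$$
The expression inside the norm is linear in $\mu$. By (2.1), $\nu$ contributes at most $2\nu(1)$. By (3.3), $u\lambda_s$ contributes at most $Cu_*e^{-c\ell}$. Now take expectations. ∎

## 4. Uniform convergence of the restarted particle filter

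At each time $s\in\{1,1+\ell,1+2\ell,\dots\}$, start an independent bootstrap filter [9] and run it for $2\ell$ steps, as follows.

(i) *Initialisation.* Set $\bar\eta_s:=\lambda_s$.

(ii) *Sampling.* Draw $N$ independent points from $\bar\eta_k$, and let $\eta_k$ be their empirical measure.

(iii) *Weighting.* Set $\pi_k^N:=g_k\eta_k/\eta_k(g_k)$, or $\pi_k^N:=\eta_k$ if the denominator vanishes.

(iv) *Prediction.* Set $\bar\eta_{k+1}:=\pi_k^NK_{k+1}$.

The output $\tilde\pi_n^{\ell,N}$ is the measure $\pi_n^N$ of the run started at $s(n)$. At most two runs are active at any time.

Fix $n$, $s=s(n)$, $\lambda=\lambda_s$ and $Q=Q_{s,\lambda}$. Realise the run as a measurable function of the observations and of independent random numbers, in such a way that $\eta_k$ does not depend on $y_k,y_{k+1},\dots$. Let $\mathsf E$ and $\mathsf P$ refer to these random numbers, with the observations fixed. The sampling error is
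$$R(y_{s:n}):=\sup_{\|\varphi\|_\infty\le1}\mathsf E|\pi_n^N\varphi-\pi_n^\lambda\varphi|\le2 .$$

We use the standard decomposition of the unnormalised error [3]. Put $\Lambda_k^N:=\prod_{i=s}^k\eta_i(g_i)$, with $\Lambda^N_{s-1}:=1$, and
$$e_k:=\Lambda^N_{k-1}\,g_k(\eta_k-\bar\eta_k),\qquad e_{k,k}:=e_k,\qquad e_{k,j}:=\Gamma_{k+1,j}(e_kK_{k+1})\quad(j>k).$$
Then
$$\Lambda_j^N\pi_j^N-\Lambda_j\pi_j^\lambda=\sum_{k=s}^je_{k,j}. \tag{4.1}$$
Each term has mean zero under $\mathsf E$, so $\Lambda_j^N\pi_j^N$ is unbiased.

For $\|\varphi\|_\infty\le1$ and $x\in\mathbb R^d$, let $F(z):=g_k(z)\kappa_{k+1}(z,x)$ and
$$\sigma_k^\varphi(y_{s:k},x):=\Lambda^N_{k-1}(\eta_k-\bar\eta_k)(\varphi F).$$
Thus $e_kK_{k+1}$ has density $\sigma_k^1$, and $e_k\varphi=\int\sigma_k^\varphi\,dx$. Let $p_k$ be the density of $(Y_{s:k},X_{k+1})$ under $Q$. Unbiasedness gives
$$\mathsf E\Lambda^N_{k-1}=\Lambda_{k-1},\qquad\mathsf E[\Lambda^N_{k-1}\bar\eta_k(F)]=p_k,\qquad\mathsf E|\sigma_k^\varphi|\le2p_k. \tag{4.2}$$

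**Lemma 4.1.** *For $r\ge1$, $\ \mathrm E_QR\le C\ell\big(\bar\tau(r)+r^{d+1}N^{-1/2}\big)$.*

*Proof.* Define $F'$ like $F$, with each noise density $\rho$ replaced by $\min(\rho,r)$. Then $0\le F'\le\min(F,r^2)$, and $\iint(F-F')(z)\,dy_k\,dx\le2\tau(r)$ for every $z$. The variance bound for an empirical mean, the Cauchy–Schwarz inequality and (4.2) give
$$\mathsf E|\sigma_k^\varphi|\le r\Big(\frac{\Lambda_{k-1}p_k}N\Big)^{1/2}+2\,\mathsf E\big[\Lambda^N_{k-1}\bar\eta_k(F-F')\big].$$
Integrate in $(y_{s:k},x)$. The second term contributes at most $4\tau(r)$, because $\Lambda_{k-1}^N$ and $\bar\eta_k$ do not depend on $(y_k,x)$. On $\{(y_k,x)\in S_k(r)\}$, the first term contributes at most $Cr^{d+1}N^{-1/2}$, by Cauchy–Schwarz and the volume of $S_k(r)$. Off this set, use the last bound in (4.2) and Lemma 2.1(ii). Hence
$$\iint\sup_\varphi\mathsf E|\sigma_k^\varphi|\,dx\,dy_{s:k}\le C\big(\bar\tau(r)+r^{d+1}N^{-1/2}\big).$$

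The same bound holds for $\int\sup_\varphi\mathsf E|e_{k,n}\varphi|\,dy_{s:n}$. This is immediate for $k=n$ and follows from (2.1) for $k<n$. To conclude, use (4.1) and
$$\Lambda_n(\pi_n^N-\pi_n^\lambda)\varphi=(\Lambda_n^N\pi_n^N-\Lambda_n\pi_n^\lambda)\varphi+(\Lambda_n-\Lambda_n^N)\pi_n^N\varphi.\qquad∎$$

**Theorem 4.1.** *Assume (A1), (A2), (T) and (S). Put $\varepsilon_N:=\tau(N^{1/(8d)})+N^{-1/4}$. For all $\Delta\ge1$,*
$$\sup_{n>0}\mathcal E_n(\tilde\pi^{\ell,N})\le C\tau(\Delta)+C\Delta^{7d+1}\big(e^{-c\ell}+\ell\varepsilon_N\big).$$
*Consequently, $\tilde\pi^{\ell_N,N}$ converges uniformly whenever $\ell_N\to\infty$ and $\ell_N\varepsilon_N\to0$.*

*Proof.* With $u,\nu$ from Lemma 2.2 and $M_n$ from Proposition 3.1,
$$\mathrm E[R\mid Y_{1:s-1}]\le2\nu(1)+\mathrm E_Q[M_nR]. \tag{4.3}$$
Use $M_n\le u_*$ and Lemma 4.1 with $r=N^{1/(8d)}$. Since $\mathcal E_n\le\mathrm E\|\pi_n-\pi_n^{[\ell]}\|_{\rm TV}+\mathrm ER$, Theorem 3.1 gives the bound. For the last assertion, let $N\to\infty$ and then $\Delta\to\infty$. ∎

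To reach the Monte Carlo rate, we apply Proposition 3.1 to the local sampling errors as well.

**Lemma 4.2.** *Assume (S), that the noise densities are uniformly bounded, and that $\tau(r)=O(r^{-6d})$. There are nonnegative functions $b,b_s,\dots,b_n$ of $y_{s:n}$ such that $R\le2b+2\sum_kb_k$ holds $Q$-a.s. and*
$$\mathrm E_Qb\le C\ell^2N^{-3/4},\qquad\mathrm E_Q[b_k\mid Y_{s:k-2}]\le CN^{-1/2}e^{-c(n-k)}.$$

*Proof.* Let $G_k$ be the event that $|\Lambda_j^N-\Lambda_j|\le\Lambda_j/2$ for all $s\le j\le k$, with $G_{s-1}$ the sure event. Define
$$b:=\mathsf P(G_n^c),\qquad b_k:=\Lambda_n^{-1}\sup_{\|\varphi\|_\infty\le1}\mathsf E\big[1_{G_{k-1}}|e_{k,n}(\varphi-\pi_n^\lambda\varphi)|\big].$$
Applying (4.1) to $\varphi-\pi_n^\lambda\varphi$ on $G_n$ gives the bound on $R$.

Put $w_k:=(\Lambda_{k-1}/p_k)^{1/2}$ and $U_k^\varphi:=1_{G_{k-1}}\sigma_k^\varphi/p_k$, viewed as functions of $(Y_{s:k},X_{k+1})$, and write $U_k:=U_k^1$. By (4.2), $\sigma_k^\varphi$ vanishes almost surely where $p_k=0$. Since $F$ is bounded and $\Lambda_{k-1}^N\le2\Lambda_{k-1}$ on $G_{k-1}$, the variance bound and (4.2) give
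$$\mathsf E(U_k^\varphi)^2\le Cw_k^2/N,\qquad\mathsf E|U_k^\varphi|\le2. \tag{4.4}$$
The conditional density of $(Y_k,X_{k+1})$ given $Y_{s:k-1}$ is $w_k^{-2}$. Hence
$$\mathrm E_Q[w_k^21_{S_k(r)}\mid Y_{s:k-1}]\le Cr^{2d}. \tag{4.5}$$

*Estimate of $b$.* Freeze the random numbers of the algorithm. If $j$ is the first index at which $G_j$ fails, then (4.1) yields
$$\frac12<\Big|\frac{\Lambda_j^N}{\Lambda_j}-1\Big|=\Big|\sum_{k=s}^j\mathrm E_Q[U_k\mid Y_{s:j}]\Big|\le\mathrm E_Q[H_1+H_2\mid Y_{s:j}],$$
where $H_1:=\sum_{k=s}^n|U_k|1_{S_k(r)}$ and $H_2:=\sum_{k=s}^n|U_k|1_{S_k(r)^c}$. By Doob's inequality, (4.4), (4.5) and Lemma 2.1(ii),
$$\mathrm E_Qb\le16\,\mathsf E\,\mathrm E_QH_1^2+4\,\mathsf E\,\mathrm E_QH_2\le C\ell^2r^{2d}/N+C\ell r^{-6d}.$$
Take $r=N^{1/(8d)}$.

*Estimate of $b_k$ for $k<n$.* Freeze also $Y_{s:k}$, and put $\lambda':=\pi_k^\lambda K_{k+1}$. Then $1_{G_{k-1}}e_kK_{k+1}=\Lambda_kU_k\lambda'$. Let $\mathcal N(u)$ denote the left-hand side of (3.3) for the starting time $k+1$ and the law $\lambda'$. We have
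$$\mathrm E_Q[b_k\mid Y_{s:k}]\le\mathsf E\,\mathcal N(U_k).$$
The seminorm $\mathcal N$ satisfies both $\mathcal N(u)\le Ce^{-c(n-k)}\lambda'(u^2)^{1/2}$ and $\mathcal N(u)\le2\lambda'(|u|)$.

Split $U_k$ over the shells $J_0:=S_k(1)$ and $J_m:=S_k(2^m)\setminus S_k(2^{m-1})$, $m\ge1$. Given $Y_{s:k-2}$, the shell $J_m$ has probability at most $C2^{-6md}$. The two bounds on $\mathcal N$, together with (4.4), (4.5) and Cauchy–Schwarz, give
$$\mathrm E_Q[\mathsf E\,\mathcal N(U_k1_{J_m})\mid Y_{s:k-2}]\le C2^{md}N^{-1/2}\min\big(e^{-c(n-k)},2^{-3md}\big).$$
Bound the minimum by the geometric mean and sum over $m$.

*Estimate of $b_n$.* By (4.4), $b_n\le CN^{-1/2}\mathrm E_Q[w_n\mid Y_{s:n}]$. The same shells give $\mathrm E_Q[w_n\mid Y_{s:n-2}]\le C\sum_m2^{md}2^{-3md}\le C$. ∎

**Theorem 4.2.** *Assume (A1), (A2), (T) and (S). Suppose that the noise densities are uniformly bounded and that $\tau(r)=O(r^{-p})$ for some $p>14d+2$. Then, for $N\ge2$ and $\ell=\lceil\ln^2N\rceil$,*
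$$\sup_{n>0}\mathcal E_n(\tilde\pi^{\ell,N})\le\frac C{\sqrt N}.$$

*Proof.* Take $\Delta:=N^{1/(2p)}$. Then $\tau(\Delta)\le CN^{-1/2}$, and $u_*\le CN^a$ with $a=(7d+1)/(2p)<1/4$. Also, $e^{-c\ell}$ decreases faster than any power of $N$. By Theorem 3.1 and (4.3), it remains to bound $\mathrm E_Q[M_nR]$.

If $s=1$, then $M_n=1$ and Lemma 4.2 suffices. Otherwise, put $t:=s+\lfloor\ell/2\rfloor$. By (3.4),
$$\mathrm E_Q[M_nR]\le\mathrm E_Q[M_tR]+Cu_*e^{-c\ell}.$$
Insert the bound on $R$ from Lemma 4.2. For $b$, and for $b_k$ with $k\le t+1$, use $M_t\le u_*$. These indices satisfy $n-k\ge\ell/2-1$. For $k\ge t+2$, the variable $M_t$ is a function of $Y_{s:k-2}$ with mean at most 1, so the conditional bound applies. Therefore
$$\mathrm E_Q[M_tR]\le Cu_*\ell^2N^{-3/4}+Cu_*e^{-c\ell}+CN^{-1/2}\sum_{k\le n}e^{-c(n-k)}\le CN^{-1/2}.\qquad∎$$

## 5. Necessity of the separation condition

In this section, $h_i=h$ and the noise laws do not depend on $i$. We write $\mathcal A,\mathcal B$ for $\mathcal A_i,\mathcal B_i$.

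A *window approximation* computes $\tilde\pi_n$ from the last $\ell$ observations and independent random numbers, for a fixed $\ell$. It may depend on $n$ and on the model in any way.

A *simulation algorithm* knows $P_0$, the maps $f_i$ and $h$, and the noise laws. It has access to the kernels $L_i$ only through queries: it names $(i,x)$ and receives an independent draw from $L_i(x,\cdot)$. It has *cost* $N$ if $\tilde\pi_n$ is computed from $Y_{1:n}$, independent random numbers and at most $Nn$ adaptively chosen queries. Memory and all other computations are free.

The filter of Section 4 is a window approximation, and also a simulation algorithm of cost $2N$.

**Theorem 5.1.** *Let $h$ satisfy (A2), let the noise laws have densities, and suppose that (S) fails.*

(i) *There is a signal satisfying (A1) and (T) for which every window approximation has $\sup_n\mathcal E_n\ge1/2$.*

(ii) *If $h$ is linear, there is a family of signals with $f_i=0$, satisfying (T) with a common $\tau$, with the following property. For every sequence $\tilde\pi^j$ of simulation algorithms of finite costs, some signal in the family has $\limsup_j\sup_n\mathcal E_n(\tilde\pi^j)\ge1$.*

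*Proof.* Take a localised sequence violating (S). After passing to a subsequence, we may assume that
$$2-\|\mathcal A\mu_k^+-\mathcal A\mu_k^-\|_{\rm TV}\le k^{-9},\qquad\|\mathcal B\mu_k^+-\mathcal B\mu_k^-\|_{\rm TV}\le k^{-9}. \tag{5.1}$$
The Hahn decomposition provides functions $\varphi_k:\mathbb R^d\to\{-1,1\}$ with $\mathcal A\mu_k^\pm(\varphi_k\ne\pm1)\le k^{-9}$. In both parts, $X_0=0$ and time is divided into consecutive epochs indexed by $k\ge2$. We write $n$ for the last time of epoch $k$.

(i) Epoch $k$ has $k+1$ times. At its first time $i$, let $f_i=0$ and let $Z_i$ be uniform on $\{v,-v\}$. Put
$$a:=\operatorname{sign}\langle X_i,v\rangle,\qquad\hat a:=\operatorname{sign}\langle\tilde h^{-1}(Y_i),v\rangle.$$
Fix $v$ so large that $|\mathrm Ea|\le1/10$ and $\mathrm P(\hat a\ne a)\le1/20$. At the second time, draw $Z$ from $\mu_k^a$. At each later time $j$ of the epoch, draw $Z_j$ from $\mu_k^{\varphi_k(X_{j-1})}$. Taking $f_j\equiv z_k$ at these $k$ times shows that (A1) and (T) hold.

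By (5.1), $\varphi_k(X_n)=a$ with probability $1-o(1)$. Also, the last $k$ observations can be coupled, with probability $1-o(1)$, to independent $\mathcal B\mu_k^+$ variables that are independent of $a$. For a window approximation, it follows that
$$\mathrm E[a\,\tilde\pi_n\varphi_k]\le1/10+o(1).$$
On the other hand, $\hat a$ is a function of $Y_{1:n}$, so
$$\mathrm E[a\,\pi_n\varphi_k]\ge\mathrm E[\hat a\,\varphi_k(X_n)]-2\mathrm P(\hat a\ne a). \tag{5.2}$$
The right-hand side is at least $4/5-o(1)$. Thus $\mathcal E_n\ge7/10-o(1)$.

(ii) By linearity, we may translate the measures so that $z_k=0$. The map $h$ is invertible by (A2).

*Construction.* Choose $r_k$ such that $\mathcal A\mu_k^\pm$ and $\mathcal B\mu_k^\pm$ give mass at least $1-k^{-9}$ to the ball of radius $r_k$ about the origin. Choose $v_k$ with $\|v_k\|,\|h(v_k)\|>2r_k$. Let $\varphi_k'(x):=\varphi_k(x-v_k)$ if $\|x-v_k\|\le r_k$, and $\varphi_k'(x):=\varphi_k(x)$ otherwise. Suppose that $Z$ has the law $\mu_k^a$ translated by $\xi v_k$, where $a\in\{-1,1\}$ and $\xi\in\{0,1\}$. Then, with probability at least $1-3k^{-9}$,
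$$\varphi_k'(X)=a\quad\text{and}\quad1\{\|Y-h(v_k)\|\le r_k\}=\xi. \tag{5.3}$$

Put $m:=k^8$, $q:=1/k$ and $t:=k^{-3}$. Epoch $k$ has $m+1$ times, so $n\le2k^9$. The family is indexed by sequences of signs $\theta=(\theta_i)$. At the first time of the epoch, draw a uniform sign $a$ and then $Z\sim\mu_k^a$. At each other time $i$, let $L_i(x,\cdot)$ be the law of $Z'+\xi v_k$, where
$$Z'\sim\mu_k^{\varphi_k'(x)},\qquad \xi\sim\operatorname{Bernoulli}\big(q(1+t\theta_i\varphi_k'(x))\big)$$
are independent. The translated component has mass at most $2/k$, so all these kernels form a tight family.

By (5.1) and (5.3), the epoch can be coupled, with probability $1-O(1/k)$, to the following ideal experiment, in such a way that also $\varphi_k'(X_n)=a$. Given $a$ and $\theta$, the $\xi_i$ are independent Bernoulli variables with means $q(1+t\theta_ia)$. The observations are $Y_i'+\xi_ih(v_k)$, where the $Y_i'\sim\mathcal B\mu_k^+$ are independent of each other and of $(a,\theta,\xi)$. At the first time, $\xi_i$ is replaced by 0.

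*The filter finds $a$.* Given $a$, the sum of the $m$ terms $\theta_i(\xi_i-q)$ has mean $amqt$ and variance at most $2mq$. Its sign therefore equals $a$ except with probability $2/(mqt^2)=2/k$. By (5.3), the $\xi_i$ can be read from the observations with probability $1-O(1/k)$. So, for each $\theta$, a function $\hat a$ of $Y_{1:n}$ equals $a$ with probability $1-O(1/k)$. As in (5.2),
$$\mathrm E[a\,\pi_n\varphi_k']\ge1-O(1/k). \tag{5.4}$$

*The algorithm does not.* Let the $\theta_i$ be independent uniform signs, and consider an algorithm of cost $N$ in the ideal experiment. Give it all the observations up to time $n$, the $\xi_i$, and the signs outside epoch $k$. This information is independent of $a$, because the signs $a\theta_i$ of the epoch are independent of $a$. Given this information and $a$, the signs $\theta_i$ of the epoch are independent. Their means are $at$ if $\xi_i=1$ and $-aqt/(1-q)$ if $\xi_i=0$, and so have modulus at most $t$.

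The Bernoulli variable in a query $(i,x)$ can be generated as follows. With probability $2qt$, use $(1+\theta_i\varphi_k'(x))/2$. Otherwise, use an independent Bernoulli variable with mean $q(1-t)/(1-2qt)$. Tell the algorithm which case occurred, and disclose $\theta_i$ in the first case.

The expected number of disclosed signs is at most $2qtNn$. Only the first disclosure of each sign has a conditional law depending on $a$, and it contributes relative entropy at most $Ct^2$. By the chain rule, the relative entropy between the laws of the whole record under $a=1$ and $a=-1$ is at most
$$CNnqt^3\le CN/k.$$
By Pinsker's inequality and the coupling, $\mathrm E[a\,\tilde\pi_n\varphi_k']\to0$ as $k\to\infty$, where the expectation now includes $\theta$.

Together with (5.4), this shows that the mean over $\theta$ of $\sup_n\mathcal E_n(\tilde\pi^j)$ is at least 1 for every $j$. The errors are bounded by 2. By Fatou's lemma, the mean of $\limsup_j\sup_n\mathcal E_n(\tilde\pi^j)$ is also at least 1, and some $\theta$ has the required property. ∎

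Theorems 4.1 and 5.1 together give the following characterisation.

**Corollary 5.1.** *Fix $h$ satisfying (A2) and two noise densities. The following are equivalent.*

(a) *Condition (S) holds.*

(b) *For every signal (1.1) satisfying (A1) and (T), the restarted particle filter converges uniformly for a suitable sequence $\ell_N$.*

(c) *For every such signal, some sequence of window approximations converges uniformly.*

*If $h$ is linear, these are also equivalent to the following.*

(d) *For every $\alpha,\delta,\tau$, some sequence of simulation algorithms of finite costs converges uniformly for each signal satisfying (A1) and (T) with these parameters.*

## 6. Examples

### 6.1. Positive signal noise

**Proposition 6.1.** *If $\rho_{W_i}\ge\rho$ for all $i$, where $\rho>0$ almost everywhere, then (S) holds.*

*Proof.* For a localised sequence, there is $r$ such that both $\mu_k^\pm$ give mass at least $1/2$ to the ball of radius $r$ about $z_k$. Hence
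$$\int\min(\mu_k^+*\rho,\mu_k^-*\rho)\ge\frac14\inf_{\|v\|\le2r}\int\min(\rho(x),\rho(x-v))\,dx.$$
The last integral is positive and continuous in $v$. So $\|\mathcal A_i\mu_k^+-\mathcal A_i\mu_k^-\|_{\rm TV}$ stays away from 2. ∎

Combining this with Theorem 4.2 gives the following.

**Corollary 6.1.** *Let $D_i=0$ and let $X_0$ have moments of all orders. Assume (A1), (A2) and (1.2), with arbitrary positive constants and exponents. Then $\sup_n\mathcal E_n(\tilde\pi^{\ell,N})\le CN^{-1/2}$ for $N\ge2$ and $\ell=\lceil\ln^2N\rceil$.*

### 6.2. Arbitrary signal noise

**Proposition 6.2.** *Suppose that the noise densities $\rho_W,\rho_V$ do not depend on $i$.*

(i) *If $\bar h_i=0$ and the Fourier transform $\hat\rho_V$ is nonzero on a dense set, then (S) holds for every $\rho_W$.*

(ii) *If $\hat\rho_V$ vanishes on a ball and $h_i$ is the identity, then (S) fails for some bounded $\rho_W$ with moments of all orders.*

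*Proof.* (i) Suppose that (S) fails. Along a subsequence, the translates $\mu_k^\pm(z_k+\cdot)$ converge weakly to laws $\mu^\pm$. By the Arzelà–Ascoli theorem, we may also assume that $h_{i_k}(z_k+\cdot)-h_{i_k}(z_k)$ converges locally uniformly to a map $h$, which is continuous and injective.

Convolution with $\rho_W$ turns weak convergence of laws into $L^1$ convergence. To see this, approximate $\rho_W$ in $L^1$ by a continuous density of compact support and apply Scheffé's lemma. Thus $\mu^+*\rho_W$ and $\mu^-*\rho_W$ are mutually singular. Their images $\nu^\pm$ under $h$ are therefore distinct.

Passing to the weak limit in the translated observation laws gives $\nu^+*\rho_V=\nu^-*\rho_V$. The Fourier transforms of $\nu^\pm$ then agree on a dense set, and hence everywhere. This is a contradiction.

(ii) Let $\hat\rho_V$ vanish on the balls of radius $\epsilon<\|\xi\|/2$ about $\pm\xi$. Take a Schwartz probability density $b$ whose Fourier transform is supported in the ball of radius $\epsilon$ about 0. Put
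$$\rho_W(x)\propto b(x)\,(\cos\langle\xi,x\rangle)^+,\qquad\mu^\pm:=b(x)\sum_{j\in\mathbb Z}(\pm1)^je^{\mathrm ij\langle\xi,x\rangle},$$
where the sum is a tempered distribution. By Poisson summation, $\mu^\pm$ is a probability measure carried by $\{\cos\langle\xi,x\rangle=\pm1\}$. Hence $\mu^\pm*\rho_W$ is carried by $\{\pm\cos\langle\xi,x\rangle>0\}$, and these two laws are singular.

The transform of $\mu^+-\mu^-$ is supported within distance $\epsilon$ of the odd multiples of $\xi$. Since $\cos^+=(\cos+|\cos|)/2$, the transform of $\rho_W$ is supported within distance $\epsilon$ of $\pm\xi$ and the even multiples of $\xi$. Their product is thus supported where $\hat\rho_V=0$. So $\mathcal B\mu^+=\mathcal B\mu^-$, and (S) fails. ∎

The Fourier condition in (i) holds if $V$ has an exponential moment, because $\hat\rho_V$ is then real analytic. It also holds if $V$ is infinitely divisible, because $\hat\rho_V$ then has no zeros.

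### 6.3. Discussion

The lower bound on $\rho_{W_i}$ in (1.2) cannot simply be deleted. For $d=1$, take $W_i$ uniform on $[0,1]$ and $h(x)=x-2\cdot1_{[2,3]}(x)$. The pair $(\delta_0,\delta_2)$ violates (S), however accurate the observations are.

The change of algorithm is also needed. Let $f_i(x)$ be the even integer nearest to $x$, let $D_i=0$ and $W_i$ be uniform on $[-\frac12,\frac12]$, and let $Y_i=X_i+V_i$ with $V_i$ and $X_0$ standard Gaussian. After time 1, the signal never leaves one unit interval. The truncated likelihoods of [10], with radius $\Delta$, exclude every path once two observations differ by more than $2\Delta+1$, and this happens almost surely. Theorem 4.2 nevertheless applies, by Proposition 6.2(i).

Our bounds concern observations generated by the model. The constant in Lemma 3.1 comes from a compactness argument and is not explicit, although the choice of $\ell$ in Theorem 4.2 does not require it. We have not optimised the moment threshold $14d+2$. Finally, Corollary 5.1 characterises the noise laws and observation maps that work for the whole class (1.1). A particular signal may admit uniform approximations even when (S) fails.
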